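# A Counting Proof of the $\ell_p$-Norm Bound on Join Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Abo Khamis, Nakos, Olteanu and Suciu showed that every valid entropic inequality of a certain form bounds the output size of a full conjunctive query by a product of powers of $\ell_p$-norms of degree sequences. Their proof compares entropies with norms through Jensen's inequality. We prove the same theorem by counting the reorderings of a list of output tuples. The proof covers all $p\in(0,\infty]$, real nonnegative weights, and non-Shannon inequalities. It uses no convexity, and the only fact it needs about entropy is that a uniform distribution on $N$ outcomes has entropy $\log N$.

We also give a short, self-contained proof of their companion duality theorem, for every closed convex cone of polymatroids and all nonnegative log-statistics.

## 1 Introduction

A query optimizer has to predict the size of a join from a few statistics on its inputs. Information theory turns such statistics into guaranteed upper bounds. The AGM bound [7] does this for cardinalities, and the PANDA bound [4] for cardinalities and maximum degrees. Abo Khamis, Nakos, Olteanu and Suciu [2] extended both to arbitrary $\ell_p$-norms of degree sequences, and their theorem underlies the LpBound estimator [16].

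The standard proof samples one output tuple uniformly at random. The marginals of this tuple are usually skewed, so their entropies must be estimated, and these estimates are the substance of the proof.

In this paper we use a distribution that has no skew. We take a list of output tuples and shuffle it. Every marginal is then exactly uniform, so every entropy is the logarithm of a count. The given information inequality becomes an inequality between counts, and we bound those directly.

### 1.1 A Motivating Example

The relation $R(U,V)=\{(a,1),(a,2),(b,1)\}$ is skewed: $a$ has degree 2 and $b$ has degree 1. Write its three tuples as the rows of a table, reorder the rows in all six ways, and read each column as a word:

| column $U$ | possible columns $V$ |
|---|---|
| $aab$ | $121,\ 211$ |
| $aba$ | $112,\ 211$ |
| $baa$ | $112,\ 121$ |

Now there are three $U$-values, each of degree 2. For a random reordering, and any $0<p<\infty$, we therefore have the identity
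$$h(U)+p\,h(V|U)=\log(3\cdot 2^p).$$

The degree of a word is at most the product of the degrees of its letters, here $2\cdot2\cdot1$. Summing $p$-th powers over words gives $3\cdot 2^p\le(2^p+1^p)^3$, and the right side is a power of the $\ell_p$-norm of the original degrees. Our proof is this calculation for lists of arbitrary length.

### 1.2 Problem Definition

We use the notation of [2]. A *full conjunctive query* has the form
$$Q(\mathbf X)=\bigwedge_{j\in[m]}R_j(\mathbf Y_j),\qquad \mathbf X=\bigcup_{j\in[m]}\mathbf Y_j .$$
A database $\mathbf D$ gives each $R_j$ a finite set of tuples $R_j^D$. The output $Q(\mathbf D)$ consists of the $\mathbf X$-tuples whose projection on each $\mathbf Y_j$ lies in $R_j^D$. We write $\Pi$ for projection and $\mathbf{UV}$ for $\mathbf U\cup\mathbf V$.

A relation $R(\mathbf Y)$ *guards* $(\mathbf V|\mathbf U)$ if $\mathbf{UV}\subseteq\mathbf Y$. The sets $\mathbf U,\mathbf V$ may overlap or be empty. The *degree* $d(\mathbf u)$ of $\mathbf u\in\Pi_{\mathbf U}(R)$ is the number of tuples in $\Pi_{\mathbf{UV}}(R)$ that extend $\mathbf u$. These numbers form the *degree sequence* $\deg_R(\mathbf V|\mathbf U)$.

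For $0<p<\infty$ let $\|d\|_p=(\sum_{\mathbf u}d(\mathbf u)^p)^{1/p}$, and let $\|d\|_\infty=\max_{\mathbf u}d(\mathbf u)$. An empty sequence has norm 0, and we set $1/\infty=0$ and $0^0=1$. The problem is to bound $|Q(\mathbf D)|$ in terms of such norms.

### 1.3 Main Results

Fix sets $\mathbf U_i,\mathbf V_i\subseteq\mathbf X$ and exponents $p_i\in(0,\infty]$, for $i\in[s]$. For a set function $h$ on $\mathbf X$, write
$$h(\tau_i)=\frac1{p_i}h(\mathbf U_i)+h(\mathbf V_i|\mathbf U_i),\qquad\text{where } h(\mathbf V|\mathbf U)=h(\mathbf{UV})-h(\mathbf U).$$
Both theorems below concern inequalities
$$\sum_{i\in[s]}w_i\,h(\tau_i)\ \ge\ h(\mathbf X)\tag{1}$$
with real weights $w_i\ge0$. Entropic vectors and polymatroids are defined in Sec. 2.

**Contribution 1: The size bound by counting.** In Sec. 3 we prove the main theorem of [2] in its full generality.

**Theorem 1.1** ([2, Theorem 1.1]). *Let $Q$ be a full conjunctive query in which $R_{j_i}$ guards $(\mathbf V_i|\mathbf U_i)$ for each $i\in[s]$. If (1) holds for all entropic vectors $h$, then every database $\mathbf D$ satisfies*
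$$|Q(\mathbf D)|\ \le\ \prod_{i\in[s]}\big\|\deg_{R^D_{j_i}}(\mathbf V_i|\mathbf U_i)\big\|_{p_i}^{w_i}.\tag{2}$$

The simplest earlier proof of the whole theorem that we know is the original one. It rests on the lemma that every distribution on a guard $R$ satisfies
$$\tfrac1p h(\mathbf U)+h(\mathbf V|\mathbf U)\le\log\|\deg_R(\mathbf V|\mathbf U)\|_p\tag{3}$$
[2, Lemma 4.1]. That lemma takes three ingredients:

- the formula for conditional entropy as an average;
- the bound on entropy by the logarithm of the support size;
- Jensen's inequality, for finite $p$.

Our proof uses neither (3) nor any of these ingredients. It applies no inequality about entropy except the hypothesis (1). The original proof is already short, and ours is of similar length, so the simplification lies in what the proof requires. The price is an auxiliary list length $k$ and the limit $(k+1)^{1/k}\to1$.

**Contribution 2: A direct proof of duality.** Suppose that the $i$-th norm in (2) is known to be at most $2^{b_i}$, where $b_i\ge0$. For a set $K$ of polymatroids, define
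$$\text{Log-U-Bound}_K=\inf\{\mathbf w\cdot\mathbf b:\ \mathbf w\ge0,\ (1)\text{ holds for all }h\in K\},$$
$$\text{Log-L-Bound}_K=\sup\{h(\mathbf X):\ h\in K,\ h(\tau_i)\le b_i\text{ for all }i\},$$
with $\inf\emptyset=\infty$. The second theorem of [2] says that the search for the best weights can be replaced by a maximization over $h$.

**Theorem 1.2** (cf. [2, Theorems 1.2 and 5.2]). *If $K$ is a nonempty closed convex cone of polymatroids and $\mathbf b\ge0$, then $\text{Log-U-Bound}_K=\text{Log-L-Bound}_K$.*

For general cones, the proof in the arXiv version of [2] sets up a pair of cone programs, deletes a coordinate, constructs an interior point, and invokes strong duality under Slater's condition. It assumes that $K$ contains the normal polymatroids. It also postpones the case $b_i=0$, which arises for functional dependencies. Our proof, in Sec. 4, is a single nearest-point argument and needs neither restriction.

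**Closely related work.** For integer $p$, inequality (3) has a second proof, which samples a star with $p$ conditionally independent leaves and bounds its entropy by the logarithm of the number of stars [3, Sec. 4], [11, 12]. For real $p$, these papers rely on the argument of [2]. PANDAExpress [5] derives size bounds from sub-probability measures and also handles $\ell_p$-constraints. Its argument follows a proof sequence, so it needs a Shannon inequality with rational weights.

Our tools are classical. Grouping lists up to reordering is the method of types [10], and removing a polynomial loss by taking roots is the tensor power trick [15]. Chan [8] and Chan and Yeung [9] used the uniformity of type classes to approximate arbitrary entropic vectors. Ruzsa [13] used type classes to pass from counting inequalities to entropy inequalities.

Closest in spirit is the work of Alon, Newman, Shen, Tardos and Vereshchagin [6]. They split a relation into polylogarithmically many nearly uniform parts in order to read information inequalities combinatorially. We split a power of the relation, where symmetry provides exactly uniform parts. The paper [2] itself uses uniform relations to study the tightness of its bound. What we add is the observation that these tools prove the upper bound (2) directly. We invoke no theorem from any of these works.

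The nearest-point argument in Sec. 4 is the textbook way to construct a separating hyperplane. Related duality statements for cones of polymatroids appear in [1, 4, 14].

## 2 Background on Information Theory

Logarithms are in base 2. A random variable with finitely many outcomes and distribution $P$ has entropy $-\sum_xP(x)\log P(x)$. If $P$ is uniform on $N$ outcomes, this equals $\log N$.

A function $h:2^{\mathbf X}\to\mathbb R$ is an *entropic vector* if there are finite, jointly distributed random variables indexed by $\mathbf X$ such that $h(\mathbf W)$ is the joint entropy of those in $\mathbf W$, for every $\mathbf W\subseteq\mathbf X$. The outcomes can be arbitrary objects. In our proof they are columns of a table.

A *polymatroid* is a monotone, submodular function $h:2^{\mathbf X}\to\mathbb R$ with $h(\emptyset)=0$. Polymatroids are needed only for Theorem 1.2, where we use just that $0\le h(\mathbf W)\le h(\mathbf X)$.

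## 3 Proof of Theorem 1.1

Take a list of $k\ge1$ tuples from $Q(\mathbf D)$, with repetitions allowed, and write it as a table with $k$ rows and one column per variable. For $\mathbf W\subseteq\mathbf X$, a *$\mathbf W$-shuffle* is a table obtained by keeping the columns in $\mathbf W$ and reordering the $k$ rows. Let $N(\mathbf W)$ be the number of distinct $\mathbf W$-shuffles. In particular, $N(\emptyset)=1$.

**Lemma 3.1.** *For every such list:*

*(a) The function $h(\mathbf W)=\log N(\mathbf W)$ is entropic.*

*(b) If a relation $R$ of the query guards $(\mathbf V|\mathbf U)$, then for all $p\in(0,\infty]$,*
$$N(\mathbf U)^{1/p}\cdot\frac{N(\mathbf{UV})}{N(\mathbf U)}\ \le\ \|\deg_{R^D}(\mathbf V|\mathbf U)\|_p^{\,k}.$$

*Proof.* (a) Apply a uniformly random permutation to the rows, and regard each column as a random variable. Every $\mathbf W$-shuffle arises from the same number of permutations. Hence the columns in $\mathbf W$ are jointly uniform on $N(\mathbf W)$ outcomes.

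(b) Let $d=\deg_{R^D}(\mathbf V|\mathbf U)$. A permutation that carries one $\mathbf U$-shuffle to another also gives a bijection between the $\mathbf{UV}$-shuffles extending them. So each $\mathbf U$-shuffle $(\mathbf u_1,\dots,\mathbf u_k)$ has exactly $\delta=N(\mathbf{UV})/N(\mathbf U)$ extensions. Row $r$ of an extension is a tuple of $\Pi_{\mathbf{UV}}(R^D)$ that extends $\mathbf u_r$, and therefore
$$\delta\le d(\mathbf u_1)\cdots d(\mathbf u_k).\tag{4}$$

Consider the vector of all products $d(\mathbf u_1)\cdots d(\mathbf u_k)$, indexed by $\Pi_{\mathbf U}(R^D)^k$. By (4), at least $N(\mathbf U)$ of its entries are at least $\delta$, so its $\ell_p$-norm is at least $N(\mathbf U)^{1/p}\delta$. That norm equals $\|d\|_p^k$, as one sees by expanding $(\sum_{\mathbf u}d(\mathbf u)^p)^k$, or by taking the largest entry when $p=\infty$. ∎

*Proof of Theorem 1.1.* Let $M$ be the right side of (2), and let $t=|Q(\mathbf D)|$. We may assume $t\ge1$. For any list of $k$ output tuples, Lemma 3.1(a) lets us substitute $h=\log N$ in (1). Exponentiating and applying Lemma 3.1(b) gives
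$$N(\mathbf X)\ \le\ \prod_{i\in[s]}\left(N(\mathbf U_i)^{1/p_i}\,\frac{N(\mathbf U_i\mathbf V_i)}{N(\mathbf U_i)}\right)^{w_i}\ \le\ M^k .$$
Thus no list has more than $M^k$ reorderings.

There are $t^k$ lists in all. Up to reordering there are at most $(k+1)^t$, since each of the $t$ tuples occurs between $0$ and $k$ times. Hence
$$t^k\le(k+1)^t\,M^k .$$
Taking $k$-th roots and letting $k\to\infty$ yields $t\le M$. ∎

## 4 Computing the Bound

In this section we prove Theorem 1.2. When $K$ is the cone of all polymatroids, the theorem expresses the best bound obtainable from Shannon inequalities as the value of a linear program in $h$.

*Proof of Theorem 1.2.* If $\mathbf w$ and $h$ are feasible for their respective problems, then
$$h(\mathbf X)\le\sum_iw_ih(\tau_i)\le\mathbf w\cdot\mathbf b.$$
Since $h=0$ is feasible, this gives $0\le\text{Log-L-Bound}_K\le\text{Log-U-Bound}_K$. It remains to find, for each real $c>\text{Log-L-Bound}_K$, feasible weights of cost less than $c$. If $K=\{0\}$, zero weights suffice.

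Otherwise let $K_c=\{h\in K:h(\mathbf X)=c\}$. Because $0\le h(\mathbf W)\le h(\mathbf X)$ on $K$, every nonzero member of $K$ is a positive multiple of a member of $K_c$, and $K_c$ is nonempty, compact and convex. Let $g\in K_c$ minimize the squared violation of the constraints,
$$f(h)=\sum_{i\in[s]}\max\big(h(\tau_i)-b_i,\,0\big)^2,$$
and take the violations as weights:
$$w_i=\max\big(g(\tau_i)-b_i,\,0\big),\qquad \mu=\sum_iw_i\,g(\tau_i).$$

Since $g(\mathbf X)=c>\text{Log-L-Bound}_K$, some $w_i$ is positive. Thus
$$\mu=\mathbf w\cdot\mathbf b+\sum_iw_i^2\ >\ \mathbf w\cdot\mathbf b\ \ge\ 0 .$$

For $h\in K_c$, the derivative of $f$ at $g$ in the direction $h-g$ is $2\sum_iw_i\,(h(\tau_i)-g(\tau_i))$. It is nonnegative, because $g$ is a minimizer and $K_c$ is convex. So $\sum_iw_ih(\tau_i)\ge\mu$ on $K_c$. The weights $(c/\mu)\mathbf w$ therefore satisfy (1) on $K_c$, and by scaling on all of $K$. Their cost is $(c/\mu)\,\mathbf w\cdot\mathbf b<c$. ∎

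## 5 Conclusions

The $\ell_p$-bound for full conjunctive queries follows from three counting facts. A shuffled table has uniform marginals, $\ell_p$-norms multiply under products, and lists over a fixed output fall into polynomially many classes under reordering. The duality theorem, for closed convex cones of polymatroids and nonnegative log-statistics, follows by minimizing the squared violation of the constraints. We have not revisited the evaluation algorithm or the tightness results of [2].
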